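# Thinned Laplacian Eigenmaps Are Optimal for Every Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether, for a given density $p$, any learner can make better use of the graph Laplacian regularizer than Laplacian Eigenmaps does. At the limit of infinite unlabeled data the gain can be large, but it shrinks to an absolute constant once Laplacian Eigenmaps may discard some unlabeled points. For $n$ bounded labels and regularizer at most $J$, the minimax error has the order of the least value of $\int(p-q)+J/\lambda_{k+1}(q)+k/n$ over $k$ and $q\le p$, capped at one. The constants do not depend on the density, the domain or the dimension. The proof rests on a converse to the approximation bound of Zhou and Srebro, which keeps the number of features and loses an arbitrarily small fraction of the eigenvalue.

## 1 Introduction

Graph based semi-supervised learning (SSL) assumes that the regression function $f$ varies little where the density $p$ of the inputs is large. With infinite unlabeled data, this is measured by

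$$J_p(f)=\int_\Omega|\nabla f(x)|^2p(x)\,dx .$$

Penalizing $J_p$ directly fails in dimension two and higher (Nadler et al., 2009). Laplacian Eigenmaps SSL (Belkin and Niyogi, 2004) instead fits the labels with the first $k$ eigenfunctions of the associated Laplacian. Zhou and Srebro (2011) showed that the projection $f_k$ of $f$ on these eigenfunctions satisfies

$$\|f-f_k\|^2_{L^2(p)}\le J_p(f)/\lambda_{k+1}(p).\tag{1}$$

With Weyl's law, this leads to the rate $n^{-2/(d+2)}$ in dimension $d$, up to a logarithm. Green et al. (2021) and Shi et al. (2023) later proved minimax rates for the eigenvectors of finite graphs.

These results concern the exponent of $n$ for a regular density on a fixed domain. That exponent can be reached without unlabeled data. The cluster structure that motivates SSL is hidden in the constants, where (1) still sees it. So it is natural to ask about each density separately: *are the eigenfunctions the best features for bounded functions with small $J_p$, and do the eigenvalues determine how many labels are needed?*

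As it stands the answer is no. Clusters of negligible mass can use up all the leading eigenfunctions, and even for a Gaussian density the method has the wrong exponent (Section 7). A simple remedy is to *thin* the unlabeled data, that is, to replace $p$ by some $q\le p$. If the lost mass is $\varepsilon$ and $\lambda=\lambda_{k+1}(q)$, this gives a space $S$ of dimension at most $k$ with

$$\inf_{s\in S}\|f-s\|^2_{L^2(p)}\le J_p(f)/\lambda+\varepsilon\|f\|_\infty^2 .\tag{2}$$

Our main result (Theorem 2 in Section 4.1) is that thinning accounts for every inequality of this form. If *any* $k$-dimensional space satisfies (2), then for each $0<\delta<1$ some $q\le p$ has

$$\lambda_{k+1}(q)\ge(1-\delta)\lambda,\qquad \int(p-q)\le\frac{48\log(3/\delta)}{\delta}\,\varepsilon ,$$

provided the last bound is below one.

In Section 5 we pass from feature spaces to arbitrary learners, and determine the minimax error for every $p$, $J$ and $n$ up to an absolute constant. Section 6 does the same for higher orders of smoothness. The case $k=1$ of Theorem 2 also has a meaning outside learning: a weak Poincaré inequality implies a true Poincaré inequality, with nearly the same constant, for a measure that is close in total variation. We compare these results with earlier work in Section 7.

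## 2 Setup

Let $\Omega$ be a connected Riemannian manifold of any dimension. It need not be compact or complete, and a domain with boundary is identified with its interior. Let $p$ be a continuous positive probability density on $\Omega$. The learner knows $p$, which represents infinite unlabeled data. It receives $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim p$, $|y_i|\le1$ and $\mathbb E[y\mid x]=f(x)$.

We write $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\operatorname{dist}$ for the norm, inner product and distance of $L^2(p)$. Let

$$\mathcal F(J)=\{f:\ \|f\|_\infty\le1,\ J_p(f)\le J\},\qquad J>0 .$$

The minimax integrated mean square error (IMSE) is

$$R(p,J,n)=\inf_{\hat f}\ \sup\ \mathbb E\|\hat f-f\|^2 ,$$

where the supremum is over all label distributions with $|y|\le 1$ and $f\in\mathcal F(J)$.

For a finite tuple of functions $F=(F_1,\dots,F_r)$, put $|F|^2=\sum_jF_j^2$, $\|F\|^2=\sum_j\|F_j\|^2$ and $J_p(F)=\sum_jJ_p(F_j)$.

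### 2.1 Weighted Laplacian

For a continuous, positive and integrable $q$, let $H^1(q)$ consist of the weakly differentiable $g\in L^2(q)$ with $J_q(g)<\infty$. The form $J_q$ is closed, hence lower semicontinuous on $L^2(q)$. Its self-adjoint operator $\Delta_q$ is, for smooth data, $-\Delta-\langle\nabla\log q,\nabla\rangle$ with Neumann boundary conditions. This is the limit of the two-step normalized graph Laplacian used by Zhou and Srebro (2011).

Composing $g$ with a 1-Lipschitz function does not increase $J_q(g)$. Consequently $e^{-s\Delta_q}$ and $(I+s\Delta_q)^{-1}$ do not increase the sup norm (Fukushima et al., 2011, Section 1.4).

The eigenvalues are defined by

$$\lambda_{k+1}(q)=\sup_{\dim T\le k}\ \inf_{0\ne g\in H^1(q),\ g\perp T}\ \frac{J_q(g)}{\|g\|^2_{L^2(q)}},\tag{3}$$

with orthogonality in $L^2(q)$. Let $S_k(q)$ be the spectral subspace of $\Delta_q$ for the interval $[0,\lambda_{k+1}(q))$. Its dimension is at most $k$, and apart from ties and essential spectrum it is the span of the first $k$ eigenfunctions. By the spectral theorem, (1) holds in this generality:

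$$\operatorname{dist}_{L^2(q)}(g,S_k(q))^2\le J_q(g)/\lambda_{k+1}(q).\tag{4}$$

A quotient with a zero eigenvalue in the denominator is read as $+\infty$.

### 2.2 Thinned Laplacian Eigenmaps SSL

A *thinning* of $p$ is a function $q=wp$ with $w$ continuous and $0<w\le1$. Its *lost mass* is $\ell(q)=\int(p-q)$. If each unlabeled point $x$ is kept with probability $w(x)$, the weighted Laplacian of the remaining data is $\Delta_q$.

Given $q$ and $k$, let $(\phi_j)$ be an $L^2(q)$-orthonormal basis of $S_k(q)$. We predict

$$\hat f(x)=w(x)\sum_j\hat\beta_j\phi_j(x),\qquad \hat\beta_j=\frac1n\sum_{i=1}^nw(x_i)\,y_i\,\phi_j(x_i).\tag{5}$$

The coefficients are those of weighted least squares, with the empirical Gram matrix replaced by its known expectation.

## 3 Laplacian of the Thinned Data

Adding a potential $V\ge0$ to a Laplacian suppresses the eigenfunctions that live where $V$ is large. Czaja and Ehler (2013) use this to steer Laplacian Eigenmaps. We show that a thinning can imitate any potential of small integral. The proof is a ground state transform around a Ginzburg–Landau minimizer, a device of Lassoued and Mironescu (1999).

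**Lemma 1.** *Let $\lambda,\eta>0$, and let $V\ge0$ be bounded with $\int Vp\le\gamma<\eta/2$. There is a thinning $q=\psi^2p$, with $\psi>0$ and $\ell(q)\le2\gamma/\eta$, such that the unitary map $g\mapsto\psi g$ from $L^2(q)$ to $L^2(p)$ carries $\Delta_q/\lambda$ to*

$$H=\Delta_p/\lambda+W,\qquad W=V-\eta(1-\psi^2).$$

*That is, $g\in H^1(q)$ if and only if $\psi g\in H^1(p)$, and then*

$$J_q(g)=J_p(\psi g)+\lambda\int W(\psi g)^2p .\tag{6}$$

*Proof.* Over bounded $\psi\in H^1(p)$, minimize

$$E(\psi)=J_p(\psi)/\lambda+\int\Big(V\psi^2+\frac\eta2(1-\psi^2)^2\Big)p .$$

Replacing $\psi$ by $\min(|\psi|,1)$ does not increase $E$, so there is a minimizing sequence with values in $[0,1]$. A subsequence converges weakly in $H^1(p)$ and, by Rellich's theorem on small balls, almost everywhere. By lower semicontinuity and dominated convergence, its limit $\psi$ is a minimizer. Hence

$$\int\langle\nabla\psi,\nabla h\rangle p+\lambda\int W\psi h\,p=0\qquad\text{for all bounded }h\in H^1(p).\tag{7}$$

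Taking $h=\psi$ gives $E(\psi)=\frac\eta2\int(1-\psi^4)p$. Since $E(\psi)\le E(1)\le\gamma$,

$$\int(1-\psi^2)p\le\int(1-\psi^4)p\le2\gamma/\eta<1 .$$

So $\psi$ is a nonzero, nonnegative weak solution of (7), which is locally uniformly elliptic with bounded coefficients. By interior regularity and the Harnack inequality, $\psi$ is continuous and positive (Gilbarg and Trudinger, 2001, Theorems 8.20 and 8.22). Thus $q$ is a thinning.

It remains to prove (6). Let $\psi_s=\psi+s$ with $s\ge0$, and let $u$ be bounded with $\psi_s\nabla u\in L^2(p)$. We have

$$|\nabla(\psi_su)|^2=\psi_s^2|\nabla u|^2+\langle\nabla\psi,\nabla(\psi_su^2)\rangle .$$

Using (7) with $h=\psi_su^2$ gives

$$\int\psi_s^2|\nabla u|^2p=J_p(\psi_su)+\lambda\int W\psi\psi_su^2p .\tag{8}$$

Write $[\cdot]_N$ for clipping to $[-N,N]$. If $g\in H^1(q)$, take $s=0$ and $u=[g]_N$. The left side of (8) is at most $J_q(g)$, and $\psi u\to\psi g$ in $L^2(p)$ as $N\to\infty$. Lower semicontinuity gives $\psi g\in H^1(p)$ and "$\ge$" in (6).

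If $\psi g\in H^1(p)$, take $s=1/N$ and $u=[\psi g]_N/\psi_s$. The left side of (8) is at least $J_q(u)$, and $J_p(\psi_su)\le J_p(\psi g)$. By dominated convergence, $u\to g$ in $L^2(q)$ and the last integral tends to $\int W(\psi g)^2p$. This gives $g\in H^1(q)$ and "$\le$" in (6). □

## 4 Error Analysis

We split the error of (5) into an approximation error and an estimation error. Both use the following consequence of convexity. For any $g\in L^2(q)$ we have $(f-wg)^2\le w(f-g)^2+(1-w)f^2$, and therefore

$$\|f-wg\|^2\le\|f-g\|^2_{L^2(q)}+\ell(q)\|f\|_\infty^2 .\tag{9}$$

### 4.1 Approximation Error

Call a subspace $S\subset L^2(p)$ a *$(\lambda,\varepsilon)$-space* if (2) holds for all bounded $f\in H^1(p)$. Its elements need not be smooth or bounded.

**Theorem 2.** *Let $k\ge1$.*

*(a) If $q=wp$ is a thinning with $\lambda_{k+1}(q)>0$, then $wS_k(q)$ is a $(\lambda_{k+1}(q),\ell(q))$-space.*

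*(b) Suppose that there is a $(\lambda,\varepsilon)$-space of dimension at most $k$, where $\lambda,\varepsilon>0$. Let $0<\delta<1$, and assume $\varepsilon'=48\,\varepsilon\,\delta^{-1}\log(3/\delta)<1$. Then there is a thinning $q$ with*

$$\ell(q)\le\varepsilon',\qquad\lambda_{k+1}(q)\ge(1-\delta)\lambda .$$

*For $\delta=1/2$ we have $\varepsilon'\le173\,\varepsilon$.*

*Proof.* Part (a) follows from (9), (4) and $J_q\le J_p$.

For (b), let $S$ be the given space. Put

$$\eta=\delta/3,\qquad b^2=4\log(1/\eta),\qquad\gamma=2\varepsilon b^2 ,$$

so that $2\gamma/\eta=\varepsilon'<1$. Let

$$\mathcal V=\Big\{V:\ 0\le V\le2/\eta,\ \int Vp\le\gamma\Big\}.$$

We first show that for every tuple $F$ in $H^1(p)\cap S^\perp$ there is a $V\in\mathcal V$ with

$$(1-2\eta)\|F\|^2\le J_p(F)/\lambda+\int V|F|^2p .\tag{10}$$

Since $0<\eta\gamma/2<1$, we can choose a level $M\ge0$ and a function $a$ such that

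$$\mathbf 1_{\{|F|>M\}}\le a\le\mathbf 1_{\{|F|\ge M\}},\qquad\int ap=\eta\gamma/2 .$$

Let $Z=\sum_j\xi_jF_j$ with independent standard Gaussians $\xi_j$, and let $\bar Z$ be $Z$ clipped to $[-bM,bM]$. As $Z\perp S$,

$$\|Z\|=\operatorname{dist}(Z,S)\le\operatorname{dist}(\bar Z,S)+\|Z-\bar Z\| .$$

Apply (2) to $\bar Z$, and use $J_p(\bar Z)\le J_p(Z)$ and $(1-\eta)(u+v)^2\le u^2+v^2/\eta$. Taking expectations,

$$(1-\eta)\|F\|^2\le J_p(F)/\lambda+\varepsilon b^2M^2+\eta^{-1}\,\mathbb E\|Z-\bar Z\|^2 .\tag{11}$$

The variable $Z(x)$ is Gaussian with variance $|F(x)|^2$, and

$$\mathbb E(|\xi_1|-b)_+^2=\sqrt{2/\pi}\int_0^\infty s^2e^{-(b+s)^2/2}ds\le e^{-b^2/2}=\eta^2 .$$

So $\mathbb E(Z-\bar Z)^2$ is at most $\eta^2|F|^2$ where $|F|\le M$, and at most $|F|^2$ elsewhere. Hence

$$\mathbb E\|Z-\bar Z\|^2\le\eta^2\|F\|^2+\int a|F|^2p .$$

Also $\varepsilon b^2M^2=\eta^{-1}\int aM^2p\le\eta^{-1}\int a|F|^2p$. Substituting both bounds in (11) proves (10) with $V=2a/\eta$.

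Next we find one $V$ that serves all $F$. Ky Fan's lemma states that if each member of a convex family of continuous affine functions on a compact convex set is nonnegative somewhere, then all are nonnegative at a common point (Diestel et al., 1995, Chapter 9). The set $\mathcal V$ is convex and weak\* compact in $L^\infty(p)$. The right side of (10) minus the left side is affine and weak\* continuous in $V$. These functions form a convex family, because the concatenation $(\sqrt s\,F,\sqrt{1-s}\,F')$ realizes a convex combination. So some $V\in\mathcal V$ satisfies

$$(1-2\eta)\|h\|^2\le J_p(h)/\lambda+\int Vh^2p\qquad\text{for all }h\in H^1(p)\cap S^\perp .\tag{12}$$

Finally, apply Lemma 1 to this $V$. The resulting thinning has $\ell(q)\le\varepsilon'$. If $g\in H^1(q)$ and $\psi g\perp S$, then (6), (12) and $W\ge V-\eta$ give

$$J_q(g)\ge(1-3\eta)\lambda\|\psi g\|^2=(1-\delta)\lambda\|g\|^2_{L^2(q)} .$$

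Taking $T=S/\psi$ in (3) completes the proof. □

The combination of Gaussian averaging with a minimax argument comes from Grothendieck–Pietsch factorization (Diestel et al., 1995). It works in the presence of $J_p$ because clipping never increases $J_p$.

**Corollary 3.** *If some space of dimension at most $k$ approximates every $f\in\mathcal F(J)$ with squared error at most $\rho$, where $0<\rho<1/173$, then some thinning has*

$$\ell(q)+J/\lambda_{k+1}(q)\le175\rho .$$

*Proof.* By homogeneity, the space is a $(J/\rho,\rho)$-space. Apply Theorem 2(b) with $\delta=1/2$. □

Thus splines, kernel features and features designed for the particular density are all matched, up to a factor of 175, by the same number of thinned eigenfunctions.

### 4.2 Estimation Error

The coefficient $\hat\beta_j$ in (5) has mean $\int f\phi_jq$. Its variance is at most $n^{-1}\int w^2\phi_j^2p\le1/n$. Therefore

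$$\mathbb E\Big\|f-\sum_j\hat\beta_j\phi_j\Big\|^2_{L^2(q)}\le\operatorname{dist}_{L^2(q)}(f,S_k(q))^2+\frac kn .\tag{13}$$

### 4.3 Error for Thinned Laplacian Eigenmaps SSL

Combining (9), (13) and (4), for every thinning and every $k\ge1$,

$$\mathbb E\|\hat f-f\|^2\le\ell(q)+\frac{J_p(f)}{\lambda_{k+1}(q)}+\frac kn .\tag{14}$$

For $q=p$ this has the form of the bound of Zhou and Srebro. We now show that no learner improves on the best choice of $q$ and $k$ by more than a constant factor.

## 5 Optimal Error Rate

Call a tuple $F$ a *$(\tau,\Lambda)$-witness* if its components are orthogonal in $L^2(p)$ and

$$|F|\le1,\qquad\|F_j\|^2\le1/n\ \text{ for all }j,\qquad\|F\|^2=\tau,\qquad J_p(F)\le\Lambda\tau .$$

The next two lemmas show that either a witness or a good thinning exists, and that a witness makes learning hard. The first uses an optimality condition in the manner of Kiefer and Wolfowitz (1960).

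**Lemma 4.** *Let $\Lambda>0$ and $1/n\le\tau<1/519$. If there is no $(\tau,\Lambda)$-witness, then for $k=\lfloor2n\tau\rfloor$ there is a thinning with $\ell(q)\le519\tau$ and $\lambda_{k+1}(q)\ge\Lambda/6$.*

*Proof.* Let $\mathcal P$ be the set of operators $P=\sum_jF_j\otimes F_j$ on $L^2(p)$, where $F$ ranges over tuples with $|F|\le1$ and $J_p(F)\le\Lambda\tau$. This set is convex, by concatenation, and its elements have trace at most one. Put

$$\Phi(P)=\operatorname{tr}P-\frac n2\operatorname{tr}P^2,\qquad s=\frac{\tau}{2n+2}.$$

Choose $P\in\mathcal P$ with $\Phi(P)\ge\sup_{\mathcal P}\Phi-s^2$.

Multiplying $F$ by an orthogonal matrix makes its components orthogonal without changing $P$, $|F|$ or $J_p(F)$. The nonzero eigenvalues of $P$ are then the nonzero numbers $\|F_j\|^2$. Shrinking a component with $\|F_j\|^2>1/n$ to squared norm $1/n$ keeps $P$ in $\mathcal P$ and increases $\Phi$. So we may assume $P\preceq I/n$. Now $\operatorname{tr}P<\tau$, since otherwise a multiple of $F$ would be a witness.

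Let $f\in\mathcal F(\Lambda\tau)$ and $Q=f\otimes f-P$. Then $P+sQ\in\mathcal P$ and $\operatorname{tr}Q^2\le2$, so

$$s^2\ge\Phi(P+sQ)-\Phi(P)\ge s\operatorname{tr}\big((I-nP)Q\big)-ns^2 .$$

It follows that

$$\langle f,(I-nP)f\rangle\le\operatorname{tr}P+(n+1)s\le3\tau/2 .$$

Let $S$ be spanned by the eigenvectors of $P$ with eigenvalue above $1/(2n)$. Then $\dim S\le2n\tau$. The operator $I-nP$ is nonnegative and is at least $1/2$ on $S^\perp$, so $\operatorname{dist}(f,S)^2\le3\tau$. By homogeneity, $S$ is a $(\Lambda/3,3\tau)$-space. Apply Theorem 2(b) with $\delta=1/2$. □

**Lemma 5.** *If $n\tau\ge40$ and there is a $(\tau,\Lambda)$-witness, then $R(p,\Lambda\tau,n)\ge\tau/320000$.*

*Proof.* Let $f_\xi=\sin(\sum_j\xi_jF_j)$, with $\xi$ a standard Gaussian vector. Then $\mathbb E\|f_\xi\|^2\le\tau$ and $\mathbb EJ_p(f_\xi)\le\Lambda\tau$. By Markov's inequality, with probability at least $1/2$,

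$$\|f_\xi\|^2\le4\tau,\qquad J_p(f_\xi)\le4\Lambda\tau .\tag{15}$$

Fix $h\in L^2(p)$ and let $X=\|f_\xi-h\|$. The variance of $f_\xi(x)$ is $\frac12(1-e^{-2|F(x)|^2})$. This is at least $0.43|F(x)|^2$ because $|F|\le1$, so $\mathbb EX^2\ge0.43\tau$.

The $F_j$ are orthogonal with $\|F_j\|^2\le1/n$, so $X$ is an $n^{-1/2}$-Lipschitz function of $\xi$. Such a function has variance at most $1/n$ and satisfies $\Pr(X\le\mathbb EX-u)\le e^{-nu^2/2}$ (Boucheron et al., 2013, Theorems 3.20 and 5.6). Hence $\mathbb EX\ge0.6\sqrt\tau$, and

$$\Pr\big(\|f_\xi-h\|\le0.2\sqrt\tau\big)\le e^{-0.08n\tau}.$$

We can therefore choose, one after another, $N\ge\frac12e^{0.08n\tau}$ functions $f_1,\dots,f_N$ of the form $f_\xi$ that satisfy (15) and are more than $0.2\sqrt\tau$ apart.

We state the last step so that it can be reused in Section 6. Let $0<\theta\le1/20$, and let $g_1,\dots,g_N$ satisfy

$$|g_i|\le1,\qquad\|g_i\|^2\le4\tau,\qquad\|g_i-g_j\|\ge0.1\sqrt\tau\quad(i\ne j).\tag{16}$$

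Consider labels $y=\pm1$ with regression function $\theta g_i$. The Kullback–Leibler divergence of this sample from the sample with regression function $0$ is at most $n\|\theta g_i\|^2\le0.01n\tau$. By Fano's inequality, any guess of $i$ is wrong with average probability at least

$$1-\frac{0.01n\tau+\log2}{0.08n\tau-\log2}\ge\frac12 .$$

Guessing the $\theta g_i$ nearest to $\hat f$ shows that every learner has

$$\max_i\ \mathbb E_i\|\hat f-\theta g_i\|^2\ge\tfrac12(0.05\,\theta)^2\tau=\theta^2\tau/800 .\tag{17}$$

Take $g_i=f_i$ and $\theta=1/20$. Then $\theta g_i\in\mathcal F(\Lambda\tau)$ by (15). □

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $\Omega$, $p$, $J$ and $n$,*

$$c\min(1,B)\le R(p,J,n)\le\min(1,B),\qquad B=\inf_{q,\ k\ge1}\Big\{\ell(q)+\frac J{\lambda_{k+1}(q)}+\frac kn\Big\},$$

*where $q$ ranges over the thinnings of $p$.*

*Proof.* The upper bound follows from (14) and from the zero predictor.

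For the lower bound, write $R=R(p,J,n)$. With labels $\pm1$, the constant regression functions $1/(2\sqrt n)$ and $0$ give samples with Kullback–Leibler divergence at most $1/4$, hence total variation distance at most $1/2$. The two-point bound gives $R\ge1/(64n)$.

Put $\tau=640000R$ and $\Lambda=J/\tau$, so that $n\tau\ge40$. By Lemma 5 there is no $(\tau,\Lambda)$-witness. If $\tau\ge1/519$, then $R$ is bounded below by an absolute constant. Otherwise Lemma 4 gives $B\le519\tau+6\tau+2\tau$. □

The theorem also tells us how to thin without knowing $J$. Let

$$\Lambda_k=\sup\{\lambda_{k+1}(q):\ \ell(q)\le k/n\}.$$

Replacing $k$ by $\max(k,\lceil n\ell(q)\rceil)$ in the definition of $B$ shows that $B$ is within a factor of two of

$$\inf_{k\ge1}\Big\{\frac J{\Lambda_k}+\frac kn\Big\}.$$

So to use $k$ eigenfunctions, one should discard a fraction $k/n$ of the unlabeled data so as to make the next eigenvalue large. As in the original method, $k$ is the only parameter left to tune.

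## 6 Analysis for Smoother Functions

For an integer $m\ge1$, let $J_{p,m}(f)=\|\Delta_p^{m/2}f\|^2$. Zhou and Srebro use this seminorm for uniform densities. Let $R_m$ be the minimax IMSE over $\{f:\|f\|_\infty\le1,\ J_{p,m}(f)\le J\}$.

The comparison $J_q\le J_p$ is not available when $m>1$, since a rough $w$ destroys higher smoothness. Nevertheless, the thinnings built in Theorem 2 work for all $m$ at once.

**Theorem 7.** *There are constants $c_m,C_m>0$, depending only on $m$, such that*

$$c_m\min(1,B_m)\le R_m\le C_m\min(1,B_m),\qquad B_m=\inf_{q,\ k\ge1}\Big\{\ell(q)+\frac J{\lambda_{k+1}(q)^m}+\frac kn\Big\}.$$

*The upper bound is attained by (5) for a suitable thinning, or by the zero predictor.*

*Proof.* For the upper bound, take any $k$ and any thinning $q_0$ with $\lambda=\lambda_{k+1}(q_0)>0$. Put $\varepsilon=\ell(q_0)+1/n$. If $173\varepsilon\ge1$, the zero predictor suffices. Otherwise apply Theorem 2(a) to $q_0$, and then Theorem 2(b) with $\delta=1/2$.

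This gives a thinning $q=\psi^2p$ with $\ell(q)\le173\varepsilon$ and $\lambda_{k+1}(q)\ge\lambda/2$. It comes with the operator $H=A+W$ of Lemma 1, where $A=\Delta_p/\lambda$. In that construction $|W|\le12$ and $\int|W|p\le3\gamma$, so $\|W\|^2\le C\varepsilon$ with $C$ absolute.

Let $\Pi$ be the orthogonal projection of $L^2(p)$ onto the complement of $\psi S_k(q)$. It is a spectral projection of $H$, and $H\ge1/2$ on its range. So $\|\Pi u\|\le2\|\Pi Hu\|$ for all $u$ in the domain of $A$.

Let $G=(I+A)^{-1}$ and $D=I-G=AG$. For bounded $f$ we have $f=Df+Gf$, $HGf=Df+WGf$ and $\|Gf\|_\infty\le\|f\|_\infty$. Therefore

$$\|\Pi f\|\le3\|\Pi Df\|+2\|W\|\,\|f\|_\infty .$$

Since $\|Df\|_\infty\le2\|f\|_\infty$, iterating $m$ times gives

$$\|\Pi f\|\le3^m\|D^mf\|+6^m\|W\|\,\|f\|_\infty .$$

The inequality $(u/(1+u))^{2m}\le u^m$ for $u\ge0$ gives $\|D^mf\|^2\le J_{p,m}(f)/\lambda^m$. Since $(1-\psi)^2\le1-\psi^2$, we also have

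$$\operatorname{dist}_{L^2(q)}(f,S_k(q))=\|\Pi(\psi f)\|\le\|\Pi f\|+\ell(q)^{1/2}\|f\|_\infty .$$

By (9) and (13), the IMSE of (5) is at most a constant depending on $m$ times $\varepsilon+J/\lambda^m+k/n$. Optimizing over $q_0$ and $k$ proves the upper bound.

For the lower bound, put

$$\theta=\tfrac1{20}(300m)^{-m/2},\qquad\tau=1600R_m/\theta^2,\qquad\Lambda=(J/\tau)^{1/m}.$$

Constant functions again give $R_m\ge1/(64n)$, so $n\tau\ge40$.

Suppose that a $(\tau,\Lambda)$-witness exists. Take the $f_i$ from the proof of Lemma 5, and set $g_i=e^{-s\Delta_p}f_i$ with $s=1/(1600\Lambda)$. Since $(1-e^{-u})^2\le u$, we have $\|g_i-f_i\|^2\le sJ_p(f_i)\le\tau/400$. So the $g_i$ satisfy (16). Moreover,

$$J_{p,m}(\theta g_i)\le4\tau\theta^2\sup_{u\ge0}u^me^{-2su}\le4\tau\theta^2(300m\Lambda)^m\le J .$$

Then (17) gives $R_m\ge2R_m$, which is impossible. So there is no witness. Either $\tau\ge1/519$, or Lemma 4 gives $B_m\le(521+6^m)\tau$. □

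## 7 Discussion

**When Thinning Is Needed**

The first example satisfies the assumptions of Zhou and Srebro. Let $p$ be smooth and positive on $[0,2]$, and constant on $[0,1]$ with mass $1-1/n$ there. Let it have $n$ bumps in $[1,2]$. By deepening the valleys around the bumps we can arrange $\lambda_n(p)\le1/n$.

Let $f(x)=\pi^{-1}\cos(\pi\min(x,1))$, which lies in $\mathcal F(1)$. If $g$ is a unit vector spanned by the first $n$ eigenfunctions, then $|\langle f,g\rangle|\le n^{-1/2}$. This follows from the Poincaré inequality on $[0,1]$ and the Cauchy–Schwarz inequality on $[1,2]$. So every predictor in that span has error at least $1/(2\pi^2)-O(1/n)$. On the other hand, step functions with $\lceil n^{1/3}\rceil$ steps on $[0,1]$ approximate $\mathcal F(1)$ with squared error $O(n^{-2/3})$. By Corollary 3 and (14), the thinned method has IMSE $O(n^{-2/3})$. Zhang and Rohe (2018) describe a similar effect of small sets on spectral clustering.

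The second example is the standard Gaussian density on $\mathbb R^d$. The first $k$ eigenfunctions are Hermite polynomials of degree at most $r$, where $r\le dk^{1/d}$. The squared norms of the Hermite components of $e^{i\omega x_1}$ form a Poisson distribution with mean $\omega^2$. For $\omega^2=2r+8$, Chebyshev's inequality puts at least half of this mass above degree $r$. So one of the functions $\omega^{-1}\cos\omega x_1$ and $\omega^{-1}\sin\omega x_1$, both in $\mathcal F(1)$, has approximation error at least $1/(4\omega^2)\ge c_dk^{-1/d}$.

For pure noise labels $\pm1$, the unthinned projection estimator on $k$ eigenfunctions has IMSE $k/n$. Ordinary least squares has at least this error, by Jensen's inequality for the trace of the inverse Gram matrix. So for every $k$, both have worst case IMSE at least $c_dn^{-1/(d+1)}$.

Now take step functions on cubes of side $h$ covering $[-L,L]^d$, where $L=\sqrt{2\log n}$ and $h^{d+2}=L^d/n$. The density varies by a bounded factor on each cube, and the mass outside is at most $2d/n$. By the Poincaré inequality on each cube, the approximation error on $\mathcal F(1)$ is $O_d(h^2)$. By Corollary 3 and (14), thinning improves the rate to $n^{-2/(d+2)}(\log n)^{d/(d+2)}$.

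**When Thinning Is Not Needed**

Let $p$ be uniform on a compact homogeneous manifold, such as a sphere or a flat torus. Take $\tau$ and $\Lambda$ as in the proof of Theorem 6, and let $k$ count the eigenvalues that are at most $\Lambda$. By homogeneity, $\sum_{j\le k}\phi_j^2\equiv k$. If $\tau\le1$ and $k\ge n\tau$, then $\sqrt{\tau/k}\,(\phi_1,\dots,\phi_k)$ is a witness, which is impossible. So either $\tau>1$ or $J/\lambda_{k+1}(p)+k/n\le2\tau$. Hence Theorem 6 holds with $q=p$, uniformly in the dimension.

**Comparison to Minimax Theory**

Green et al. (2021) and Shi et al. (2023) assume a regular density bounded above and below, and their constants depend on the density and the domain. The lower bounds of Kirichenko and van Zanten (2018) on graphs assume polynomial growth of the eigenvalues. Theorem 6 needs neither assumption.

For ellipsoids in Gaussian noise, spectral truncation is nearly minimax (Donoho et al., 1990), and Pathak et al. (2024) determine the risk under general random designs. These results do not cover the constraint $|f|\le1$, which is what makes it safe to ignore sets of small mass.

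Yang and Barron (1999) and Prasadan and Neykov (2024) express minimax risks through metric entropy, and their estimators search over nets or packings. Our use of Fano's inequality is the standard one from that theory. What Theorem 6 adds is the value of the risk in terms of eigenvalues, and the fact that an eigenfunction method attains it.

**Comparison to Weak Poincaré Inequalities**

When $S$ consists of the constants, (2) reads $\operatorname{Var}_p f\le J_p(f)/\lambda+\varepsilon\|f\|_\infty^2$. This is the weak Poincaré inequality of Röckner and Wang (2001), which Huang et al. (2024) use to analyze sampling algorithms. It is a familiar fact that such an inequality follows from a true Poincaré inequality on most of the mass. Theorem 2(b) with $k=1$ is a converse.

The closest earlier converses that we know are the following. Cattiaux et al. (2026) deduce a Poincaré inequality with a weight on the variance, while the energy keeps the original measure. He et al. (2026, Theorem 6.8) obtain a true Poincaré inequality for a Markov chain restricted to a large set. They remove sets of small conductance one after another, as in expander pruning (Saranurak and Wang, 2019). In general, passing from conductance back to an eigenvalue costs a square. By allowing fractional removal, Theorem 2 keeps the eigenvalue up to a factor $1-\delta$, and it holds for every $k$.

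Factorization and minimax arguments have also been used to find well behaved parts of random graphs (Le et al., 2017) and of point sets (Steinhardt et al., 2018).

**Finite Graphs and Computation**

The theorems also hold on a finite connected graph with vertex probabilities $p_i>0$ and $J_p(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2$. A thinning now has vertex masses $\psi_i^2p_i$ and edge weights $\psi_i\psi_jc_{ij}$, with $0<\psi_i\le1$. Only the proof of Lemma 1 changes. Positivity holds because (7) forces the neighbors of a zero of $\psi$ to be zeros. Equation (6) follows from (7) and the identity

$$(\psi_ig_i-\psi_jg_j)^2=\psi_i\psi_j(g_i-g_j)^2+(\psi_i-\psi_j)(\psi_ig_i^2-\psi_jg_j^2).$$

On a graph with at least $2k$ vertices, a good thinning can be found without knowing $S$. Assume the hypotheses of Theorem 2(b) with $\delta=1/2$, so that $\eta=1/6$. The sum of the $2k$ smallest eigenvalues of $\Delta_p/\lambda+V$ is concave in $V$. By (12), its maximum over $\mathcal V$ is at least $2k/3$, so the $2k$-th eigenvalue at the maximizer is at least $1/3$. The functional $E$ of Lemma 1 is convex in $\psi^2$. Thus two convex programs give a thinning with $\ell(q)\le173\varepsilon$ and $\lambda_{2k}(q)\ge\lambda/6$.

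We have not optimized the constants, and we do not know the best dependence on $\delta$ in Theorem 2. We also leave open whether deleting vertices outright is enough on a graph, and how many unlabeled points are needed to find a good thinning of an unknown $p$.

## References

M. Belkin and P. Niyogi. Semi-supervised learning on Riemannian manifolds. *Machine Learning*, 56, 2004.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

P. Cattiaux, P. Cordero-Encinar, and A. Guillin. Weak functional inequalities for perturbed measures. arXiv:2603.07790, 2026.

W. Czaja and M. Ehler. Schroedinger eigenmaps for the analysis of biomedical data. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35, 2013.

J. Diestel, H. Jarchow, and A. Tonge. *Absolutely Summing Operators*. Cambridge University Press, 1995.

D. Donoho, R. Liu, and B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, 18, 1990.

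M. Fukushima, Y. Oshima, and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*. De Gruyter, second edition, 2011.

D. Gilbarg and N. Trudinger. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.

A. Green, S. Balakrishnan, and R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian Eigenmaps on neighborhood graphs. arXiv:2111.07394, 2021.

Y. He, T. Jiang, Z. Lei, S. Wang, and C. Zhang. Understanding simulated annealing: from weak Poincaré inequalities to a discrete optimal transport framework. arXiv:2605.05877, 2026.

B. Huang, S. Mohanty, A. Rajaraman, and D. X. Wu. Weak Poincaré inequalities, simulated annealing, and sampling from spherical spin glasses. arXiv:2411.09075, 2024.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12, 1960.

A. Kirichenko and H. van Zanten. Minimax lower bounds for function estimation on graphs. *Electron. J. Statist.*, 12, 2018.

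L. Lassoued and P. Mironescu. Ginzburg–Landau type energy with discontinuous constraint. *J. Anal. Math.*, 77, 1999.

C. M. Le, E. Levina, and R. Vershynin. Concentration and regularization of random graphs. *Random Structures and Algorithms*, 51, 2017.

B. Nadler, N. Srebro, and X. Zhou. Statistical analysis of semi-supervised learning: the limit of infinite unlabelled data. In *NIPS*, 2009.

R. Pathak, M. J. Wainwright, and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. *Ann. Statist.*, 52, 2024.

A. Prasadan and M. Neykov. Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968, 2024.

M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.*, 185, 2001.

T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. In *SODA*, 2019.

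Z. Shi, K. Balasubramanian, and W. Polonik. Adaptive and non-adaptive minimax rates for weighted Laplacian-eigenmap based nonparametric regression. arXiv:2311.00140, 2023.

J. Steinhardt, M. Charikar, and G. Valiant. Resilience: a criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.

Y. Zhang and K. Rohe. Understanding regularized spectral clustering via graph conductance. In *NeurIPS*, 2018.

X. Zhou and N. Srebro. Error analysis of Laplacian Eigenmaps for semi-supervised learning. In *AISTATS*, 2011.
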